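\documentclass[10pt]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\herm}{^{\mathrm{H}}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\normf}[1]{\|#1\|_{\mathrm{F}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}

\title{A Short Proof of the Expected Error Bound\\ for the Randomized Tensor SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized t-SVD of Zhang, Saibaba, Kilmer and Aeron~\cite{ZSKA} compresses a third order tensor by running randomized subspace iteration on its Fourier slices. We give a short, self-contained proof of their bound on the expected Frobenius error, with the same constants. The proof rests on one inequality: with $\ell$ Gaussian samples, no fixed direction carries more than a fraction $1/(\ell-1)$ of the mean squared error. It applies when a real Gaussian matrix samples a complex matrix, as happens in the tensor algorithm. We also show that the usual argument, through a structural bound, cannot reach the stated constant in this case.
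\end{abstract}

\section{Introduction}

Large datasets are commonly stored and analyzed through low-rank approximations. An inexpensive way to compute one is to multiply the data matrix by $k+p$ Gaussian vectors and project onto the span of the results. For a real matrix, Halko, Martinsson and Tropp~\cite[Theorem 10.5 and its proof]{HMT} showed that the mean squared Frobenius error of this randomized SVD (r-SVD) is at most $1+k/(p-1)$ times the optimal squared error at rank $k$. Gu~\cite{Gu} gave bounds for subspace iteration in which the excess error decays with the singular value gap.

For third order tensors, the t-product of Kilmer and Martin~\cite{KM} turns low-rank approximation into a family of matrix problems, one for each Fourier slice. Zhang, Saibaba, Kilmer and Aeron~\cite{ZSKA} randomized this construction. Their main result~\cite[Theorem 5]{ZSKA} bounds the expected error, with a factor $1+k\tau_k^{4q}/(p-1)$ for a slice that has gap $\tau_k$ and receives $q$ iterations.

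Their proof follows the standard two stages. A deterministic \emph{structural bound} is first derived from a block SVD, a pseudoinverse and perturbation inequalities for projectors. Its expectation is then computed as in~\cite{HMT}. Saibaba~\cite{Saibaba} extended the first stage to other norms. The simplest version of the argument that we know, for real matrices and $q=0$, is in the survey of Epperly, Kressner and Nakatsukasa~\cite[Theorem 4.6]{EKN}. Epperly and Webber~\cite{EW} found the sharp constant for $q=0$.

These expectation calculations need the law of the test matrix to be unchanged by the right singular basis of the input. This holds for real samples of a real matrix, and for complex samples of a complex matrix. In the tensor algorithm, however, the samples are real and the slices are complex. Here the expectation of the structural bound can \emph{exceed} the bound to be proved (Remark~\ref{r_struct}). The standard argument is therefore short for real matrices but does not establish the tensor theorem. We know of no earlier proof that covers the mixed case with this constant.

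\paragraph{Contributions} We prove \cite[Theorem 5]{ZSKA} in full, together with the other expectation bounds of that paper (its Theorems 1, 2 and 4). The two stages are replaced by a single inequality, Theorem~\ref{t_spread}, which mentions no singular values, target rank or iteration count. It says that each direction carries at most a fraction $1/(k+p-1)$ of the mean squared error. The $k$ leading directions then carry at most $k/(k+p-1)$ of it, and the error bound follows in a few lines for every $q$. No structural bound, pseudoinverse or perturbation of projectors is needed, and real and complex inputs are treated together.

The closest precedent for this inequality is the approximate formula for the expected residual projector due to Derezi\'nski, Liang, Liao and Mahoney~\cite{DLLM}, which yields an approximate version for real matrices of large stable rank. Derezi\'nski and Rebrova~\cite{DR} relate inverse Gram matrices to the r-SVD error by leaving out one sample. Averages of the kind that appear in~\eqref{e_dual} were studied by Marzetta, Tucci and Simon~\cite{MTS}. The expansion of a kernel in tensor powers, used in~\eqref{e_series}, is the classical device of Schur and Schoenberg~\cite{Schoenberg}.

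Section~\ref{s_prelim} fixes notation and states the matrix bound, Section~\ref{s_rtsvd} states the tensor bound, and Section~\ref{s_concl} concludes. The proofs are in Appendices~\ref{a_matrix} and~\ref{a_tensor}.

\section{Preliminaries}\label{s_prelim}

We write $\m{a}$ for a vector, $\m{A}$ for a matrix and $\mc{A}$ for a tensor. The superscripts $\mathrm{T}$ and $\mathrm{H}$ denote the transpose and the conjugate transpose. A \emph{Gaussian matrix} always has independent \emph{real} standard normal entries. The singular values of $\m{A}\in\C^{m\times n}$ are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. For $k\ge1$ the gap is $\tau_k=\sigma_{k+1}/\sigma_k$. We set $\tau_k=0$ if $\sigma_k=0$, and $0^0=1$.

\subsection{The r-SVD}

Let $\operatorname{orth}(\m{Y})$ denote the orthonormal factor in a thin QR factorization of $\m{Y}$. Given $\m{A}\in\C^{m\times n}$ and a Gaussian matrix $\m{W}\in\R^{n\times(k+p)}$, randomized subspace iteration~\cite{HMT} computes
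\begin{equation}\label{e_iter}
\m{Q}_0=\operatorname{orth}(\m{AW}),\qquad
\m{Q}_j=\operatorname{orth}\bigl(\m{A}\operatorname{orth}(\m{A}\herm\m{Q}_{j-1})\bigr),\quad j=1,\dots,q,
\end{equation}
and returns $\m{Q}=\m{Q}_q$. The r-SVD is the case $q=0$. By induction on $q$, the range of $\m{Q}$ contains that of $(\m{AA}\herm)^q\m{AW}$.

\begin{theorem}[{stated in \cite[Theorem 2]{ZSKA}}]\label{t_matrix}
For every $\m{A}\in\C^{m\times n}$ and all integers $k\ge1$, $p\ge2$ and $q\ge0$, the output of~\eqref{e_iter} satisfies
\[
\E\,\normf{\m{A}-\m{QQ}\herm\m{A}}^2\le\Bigl(1+\frac{k}{p-1}\,\tau_k^{4q}\Bigr)\sum_{j>k}\sigma_j^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{a_matrix}. The gap $\tau_k$ need not be small.

\subsection{Tensors}

Let $\mc{A}$ be an $n_1\times n_2\times n_3$ tensor with frontal slices $\mc{A}^{(1)},\dots,\mc{A}^{(n_3)}$. Its \emph{Fourier slices} are
\[
\hat{\mc{A}}^{(i)}=\sum_{t=1}^{n_3}\omega^{(i-1)(t-1)}\mc{A}^{(t)},\qquad \omega=e^{-2\pi\sqrt{-1}/n_3},\quad i=1,\dots,n_3 .
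\]

\begin{definition}[t-product and transpose~\cite{KM}]\label{d_prod}
For tensors of compatible sizes, $\mc{A}*\mc{B}$ has Fourier slices $\hat{\mc{A}}^{(i)}\hat{\mc{B}}^{(i)}$, and $\mc{A}\tp$ has Fourier slices $(\hat{\mc{A}}^{(i)})\herm$.
\end{definition}

\begin{definition}[Gaussian random tensor~\cite{ZSKA}]
A Gaussian random tensor has a Gaussian matrix $\m{W}$ as its first frontal slice and vanishes elsewhere. Each of its Fourier slices thus equals $\m{W}$.
\end{definition}

\subsection{t-SVD}

Write $\hat\sigma_j^{(i)}$ for the singular values of $\hat{\mc{A}}^{(i)}$ and $\tau_k^{(i)}$ for its gap. The $k$-term t-SVD truncates the SVD of each Fourier slice to rank $k$. Its squared error, $n_3^{-1}\sum_i\sum_{j>k}(\hat\sigma_j^{(i)})^2$, is the least possible for a t-product with inner dimension $k$~\cite{KM}. This is the benchmark for the next section.

\section{Randomized Tensor SVD}\label{s_rtsvd}

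The algorithm of~\cite{ZSKA} draws one $n_2\times(k+p)\times n_3$ Gaussian random tensor, with first slice $\m{W}$. For each $i$ it applies $q_i$ steps of~\eqref{e_iter} to $\hat{\mc{A}}^{(i)}$, always starting from $\m{W}$. The outputs are the Fourier slices $\hat{\mc{Q}}^{(i)}$ of a tensor $\mc{Q}$. This tensor is real when conjugate slices are processed alike. Definition~\ref{d_prod} makes sense in either case.

\begin{theorem}[{stated in \cite[Theorem 5]{ZSKA}}]\label{t_tensor}
For every $\mc{A}\in\R^{n_1\times n_2\times n_3}$ and all integers $k\ge1$, $p\ge2$ and $q_1,\dots,q_{n_3}\ge0$,
\[
\E\,\normf{\mc{A}-\mc{Q}*\mc{Q}\tp*\mc{A}}
\le\left(\frac1{n_3}\sum_{i=1}^{n_3}\Bigl(1+\frac{k}{p-1}\,(\tau_k^{(i)})^{4q_i}\Bigr)\sum_{j>k}(\hat\sigma_j^{(i)})^2\right)^{1/2}.
\]
\end{theorem}

The proof is in Appendix~\ref{a_tensor}. Taking every $q_i=0$ gives \cite[Theorem 4]{ZSKA}: without iteration, the expected error is at most $\sqrt{1+k/(p-1)}$ times that of the $k$-term t-SVD.

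\section{Conclusion and Future Work}\label{s_concl}

The expected error bounds for the r-SVD, for subspace iteration and for their tensor versions all follow from the fact that Gaussian sampling spreads its error over many directions. We have treated expectations only, and make no claim about the separate tail estimate in \cite[Theorem 6]{ZSKA}. It would be useful to have a version of Theorem~\ref{t_spread} for higher moments, and to know whether the sharp rank-dependent constant of~\cite{EW} holds for real samples of a complex matrix.

\appendix
\section{Randomized subspace iteration}\label{a_matrix}

We use two textbook facts.

\begin{enumerate}
\item[(F1)] Let $\m{Z}$ have linearly independent columns $\m{z}_j$, let $J$ be a set of indices, and let $\m{\Pi}$ project onto the orthogonal complement of $\{\m{z}_j:j\notin J\}$. Then the $J\times J$ block of $(\m{Z}\herm\m{Z})^{-1}$ is the inverse of the Gram matrix of the vectors $\m{\Pi}\m{z}_j$, $j\in J$. This is the Schur complement formula.

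\item[(F2)] Let $\m{G}\in\R^{n\times d}$ be Gaussian, $n-d\ge2$, with polar decomposition $\m{G}=\m{OS}$, where $\m{S}^2=\m{G}\tp\m{G}$. Then $\m{O}$ and $\m{S}$ are independent, and $\E\,\m{S}^{-2}=\m{I}/(n-d-1)$. Indeed, given $\m{S}$, the law of $\m{O}$ is rotation invariant and hence uniform. By (F1), each diagonal entry of $\m{S}^{-2}$ is the reciprocal of a $\chi^2_{n-d+1}$ variable. The other entries have mean zero, as one sees by changing the sign of a column.
\end{enumerate}

\begin{theorem}\label{t_spread}
Let $\m{B}\in\C^{m\times n}$, let $\m{W}\in\R^{n\times\ell}$ be Gaussian with $\ell\ge2$, and let $\m{P}$ be the orthogonal projector onto $\range(\m{BW})\subseteq\C^m$. Then every fixed unit vector $\m{v}\in\C^n$ satisfies
\[
(\ell-1)\,\E\,\|(\m{I}-\m{P})\m{Bv}\|^2\le\E\,\normf{(\m{I}-\m{P})\m{B}}^2 .
\]
\end{theorem}

\begin{proof}
We have $\|(\m{I}-\m{P})\m{Bv}\|^2=\min_{\m{x}\in\C^\ell}\|\m{B}(\m{v}-\m{Wx})\|^2$, and the squared Frobenius norm is a sum of $n$ such terms. They vanish almost surely if $\ell\ge n$, so let $d=n-\ell\ge1$. If $\m{B}$ is replaced by $(\m{B}\herm\m{B}+\varepsilon\m{I})^{1/2}$, the minimum is at most $\|\m{Bv}\|^2+\varepsilon$ and decreases to its original value as $\varepsilon\downarrow0$. By dominated convergence, we may assume that $\m{B}$ is square and invertible.

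The projector $\m{P}$ depends only on the span of $\m{W}$, which is a uniformly random subspace of $\R^n$. We may therefore take this span to be the orthogonal complement of the columns of a Gaussian matrix $\m{G}=[\m{g}_1,\dots,\m{g}_d]$. Put
\[
\m{Z}=(\m{B}\herm)^{-1}\m{G},\qquad \m{K}=(\m{Z}\herm\m{Z})^{-1},\qquad \m{a}=\m{G}\tp\m{v}.
\]
The matrix $\m{Z}$ has rank $d$ and $\m{Z}\herm\m{BW}=\m{G}\tp\m{W}=\m{0}$. Hence $\m{I}-\m{P}=\m{ZKZ}\herm$, and
\begin{equation}\label{e_dual}
\m{B}\herm(\m{I}-\m{P})\m{B}=\m{GKG}\tp .
\end{equation}
It now suffices to show that
\begin{equation}\label{e_goal}
\E\tr(\m{GKG}\tp)=(\ell-1)\,\E\tr\m{K}
\qquad\text{and}\qquad
\E\,\m{a}\herm\m{Ka}\le\E\tr\m{K}.
\end{equation}

\emph{The trace.} Write $\m{G}=\m{OS}$ as in (F2), and let $\m{M}=(\m{O}\tp(\m{B}\herm\m{B})^{-1}\m{O})^{-1}$. This matrix is bounded and independent of $\m{S}$. Since $\m{K}=\m{S}^{-1}\m{M}\m{S}^{-1}$, we have $\tr(\m{GKG}\tp)=\tr\m{M}$ and $\tr\m{K}=\tr(\m{M}\m{S}^{-2})$. The identity in~\eqref{e_goal}, with both sides finite, follows from $\E\,\m{S}^{-2}=\m{I}/(\ell-1)$.

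\emph{The diagonal terms of $\m{a}\herm\m{Ka}$.} Condition on all columns except $\m{g}_i$. By (F1), $1/K_{ii}=\m{g}_i\tp\m{C}\m{g}_i$ for a fixed real positive semidefinite matrix $\m{C}$. For $t>0$, reweighting the law of $\m{g}_i$ by $e^{-t/K_{ii}}$ gives a centered Gaussian law with covariance $(\m{I}+2t\m{C})^{-1}\preceq\m{I}$. Under this law $a_i=\m{g}_i\tp\m{v}$ has second moment at most one, so $\E\,|a_i|^2e^{-t/K_{ii}}\le\E\,e^{-t/K_{ii}}$. Integrating over $t>0$ and removing the conditioning gives
\begin{equation}\label{e_diag}
\E\,|a_i|^2K_{ii}\le\E\,K_{ii}.
\end{equation}

\emph{The off-diagonal terms.} We show that each has nonpositive mean. By symmetry it is enough to consider $\bar a_1K_{12}a_2$. Condition on $\m{g}_3,\dots,\m{g}_d$, and take $J=\{1,2\}$ in (F1). For $i=1,2$ write $\m{\Pi}\m{z}_i=r_i\m{u}_i$ with $r_i>0$ and $\|\m{u}_i\|=1$. Let $c=\m{u}_1\herm\m{u}_2$, so that $|c|<1$ almost surely. Inverting the $2\times2$ Gram matrix and expanding a geometric series, we find
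\begin{equation}\label{e_series}
\bar a_1K_{12}a_2=-\frac{\bar a_1a_2}{r_1r_2}\,\frac{c}{1-|c|^2}
=-\sum_{s\ge0}\m{f}_s(\m{g}_1)\herm\m{f}_s(\m{g}_2),
\qquad
\m{f}_s(\m{g}_i)=\frac{a_i}{r_i}\,\m{u}_i^{\otimes(s+1)}\otimes\bar{\m{u}}_i^{\otimes s}.
\end{equation}
The vectors $\m{g}_1$ and $\m{g}_2$ are independent and identically distributed. The conditional mean of~\eqref{e_series} is therefore $-\sum_s\|\E_{\m{g}_1}\m{f}_s(\m{g}_1)\|^2\le0$. Termwise integration is justified by~\eqref{e_diag}: we have $\|\m{f}_s(\m{g}_i)\|^2\le|a_i|^2K_{ii}$, and the absolute values of the terms sum to $|a_1K_{12}a_2|\le|a_1|^2K_{11}+|a_2|^2K_{22}$.

Summing the diagonal and off-diagonal terms gives the inequality in~\eqref{e_goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_matrix}]
Apply Theorem~\ref{t_spread} to $\m{B}=(\m{AA}\herm)^q\m{A}$ with $\ell=k+p$. Let $\m{v}_1,\dots,\m{v}_n$ be an orthonormal basis of right singular vectors of $\m{A}$, so that $\m{Bv}_j=\sigma_j^{2q}\m{Av}_j$ and $\|\m{Av}_j\|=\sigma_j$. With $\mu=\max_j\E\,\|(\m{I}-\m{P})\m{Bv}_j\|^2$, we obtain
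\[
(k+p-1)\,\mu\le\sum_{j}\E\,\|(\m{I}-\m{P})\m{Bv}_j\|^2\le k\mu+\sigma_{k+1}^{4q}\sum_{j>k}\sigma_j^2,
\qquad\text{so}\qquad
\mu\le\frac{\sigma_{k+1}^{4q}}{p-1}\sum_{j>k}\sigma_j^2 .
\]
The range of $\m{Q}$ contains that of $\m{P}$. If $\sigma_k>0$, it follows that
\[
\E\,\normf{\m{A}-\m{QQ}\herm\m{A}}^2\le\sum_j\E\,\|(\m{I}-\m{P})\m{Av}_j\|^2
\le\frac{k\mu}{\sigma_k^{4q}}+\sum_{j>k}\sigma_j^2
\le\Bigl(1+\frac{k}{p-1}\,\tau_k^{4q}\Bigr)\sum_{j>k}\sigma_j^2 .
\]
If $\sigma_k=0$, then $\mu=0$, and the error vanishes almost surely because $\range(\m{B})=\range(\m{A})$.
\end{proof}

\begin{remark}[Comparison with the structural bound]\label{r_struct}
This remark is not used in the proofs. Let $\m{W}_1$ and $\m{W}_2$ have rows $\m{v}_j\herm\m{W}$ for $j\le k$ and $j>k$ respectively, and let $\m{\Sigma}_2=\operatorname{diag}(\sigma_{k+1},\dots,\sigma_n)$. The argument of~\cite{ZSKA} takes expectations in the bound \cite[Theorem 7]{ZSKA}
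\begin{equation}\label{e_struct}
\normf{\m{A}-\m{QQ}\herm\m{A}}^2\le\normf{\m{\Sigma}_2}^2+\tau_k^{4q}\,\normf{\m{\Sigma}_2\m{W}_2\m{W}_1^\dagger}^2 .
\end{equation}
For real $\m{A}$, the matrices $\m{W}_1$ and $\m{W}_2$ are independent and Gaussian, and the last squared norm has mean $\frac{k}{p-1}\normf{\m{\Sigma}_2}^2$. For complex $\m{A}$ the mean can be larger.

To see this, take $k=1$, $\m{v}_1=(\m{e}_1+\sqrt{-1}\,\m{e}_2)/\sqrt2$ and $\m{v}_2=\bar{\m{v}}_1$. The row $\m{u}=\m{W}_1/\|\m{W}_1\|$ is uniform on the unit sphere of $\C^{p+1}$, and the first row of $\m{W}_2$ is the conjugate of $\m{W}_1$. The first entry of $\m{W}_2\m{W}_1^\dagger$ is thus $\sum_j\bar u_j^2$, and
\[
\E\,\normf{\m{\Sigma}_2\m{W}_2\m{W}_1^\dagger}^2\ge\sigma_2^2\;\E\,\Bigl|\sum_j\bar u_j^2\Bigr|^2=\sigma_2^2\sum_j\E\,|u_j|^4=\frac{2\sigma_2^2}{p+2}.
\]
This exceeds $\normf{\m{\Sigma}_2}^2/(p-1)$ when $p\ge5$ and $\sigma_3,\sigma_4,\dots$ are small enough relative to $\sigma_2>0$. For such a matrix and any $q$, even the exact mean of the right side of~\eqref{e_struct} is larger than the bound in Theorem~\ref{t_matrix}. The example occurs in the tensor setting, since $\m{0},\m{A},\bar{\m{A}}$ are the Fourier slices of a real tensor with $n_3=3$.
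\end{remark}

\section{Proof for Section~\ref{s_rtsvd}}\label{a_tensor}

\begin{proof}[Proof of Theorem~\ref{t_tensor}]
By Jensen's inequality and Parseval's identity along the third index,
\[
\bigl(\E\,\normf{\mc{A}-\mc{Q}*\mc{Q}\tp*\mc{A}}\bigr)^2
\le\frac1{n_3}\sum_{i=1}^{n_3}\E\,\normf{\hat{\mc{A}}^{(i)}-\hat{\mc{Q}}^{(i)}(\hat{\mc{Q}}^{(i)})\herm\hat{\mc{A}}^{(i)}}^2 .
\]
Bound the $i$th term by Theorem~\ref{t_matrix} with $q=q_i$. The slices share the matrix $\m{W}$, but no independence between them is needed.
\end{proof}

\end{document}
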